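# LOWER BOUNDS FOR VARIATIONAL INEQUALITIES IN BANACH SPACES THAT ARE RELAXED COCOERCIVE AT A SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\mu$-Lipschitz mappings on 2-uniformly smooth Banach spaces that are $(\omega,\xi)$-relaxed cocoercive at their zero, that is, for the pairs of points containing the zero. This is the form in which relaxed cocoercivity is used in a convergence theorem of Jeong, which requires $\xi>\omega\mu^2$. In a Hilbert space every $\xi>0$ suffices when $\omega\mu<1$. We show that this improvement fails, for all deterministic and randomized methods that use values of the mapping, in $L_p$ with $p>2$ and in spaces arbitrarily close to a Hilbert space. For $\omega\mu\le 1/4$ we locate, up to absolute constant factors in $\omega$, the threshold between dimension-free linear convergence and exponentially many evaluations. It is $\xi/\mu=(\omega\mu)^{p/(p-2)}$ in $\ell_p$, $2<p<\infty$, and $\xi=\big(\frac{2K^2-1}{2K^2+1}\big)^2\omega\mu^2$ over the uniformly convex spaces with smoothness constant $K$.

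2020 Mathematics Subject Classification: 47J25, 47H06, 46B20, 68Q17.

Key words and phrases: Relaxed cocoercive mapping; Weak Minty condition; Variational inequality; Uniform convexity; Lower bound.

## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Given $A_i,g_i:C\to E$ and $\rho,\eta>0$, Jeong [8] studied the problem of finding $(x^*,y^*)\in C\times C$ with

$$
\begin{cases}
\langle \rho A_1(y^*)+x^*-g_1(y^*),J(g_1(x)-x^*)\rangle\ge0, & \forall x\in C,\\
\langle \eta A_2(x^*)+y^*-g_2(x^*),J(g_2(x)-y^*)\rangle\ge0, & \forall x\in C.
\end{cases}\tag{1.1}
$$

In a Hilbert space, the case $g_1=g_2=I$ is due to Ceng et al. [4], and the case in which also $A_1=A_2$ is due to Verma [17]. If $g_i=I$, $A_i=A$ and $x^*=y^*$, we obtain the inequality

$$\langle A(x^*),J(x-x^*)\rangle\ge0,\qquad\forall x\in C,\tag{1.2}$$

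of Aoyama et al. [2]. For $C=E$ this is the equation $A(x^*)=0$.

If $C=E$, $g_i=I$ and $A_i=A$, then (1.1) gives $A(x^*)-A(y^*)=(1/\rho+1/\eta)(x^*-y^*)$. The system is therefore equivalent to the equation whenever $A$ is $\mu$-Lipschitz with $\mu<1/\rho+1/\eta$. Thus a lower bound for the equation is also a lower bound for (1.1).

In [8, Theorem 3.2], the space is uniformly convex and 2-uniformly smooth. Each operator $A=A_i$ is $\mu$-Lipschitz and $(\omega,\xi)$-relaxed cocoercive:

$$\langle A(x)-A(y),J(x-y)\rangle\ge-\omega\|A(x)-A(y)\|^2+\xi\|x-y\|^2.\tag{1.3}$$

The conditions imposed on the constants imply

$$\xi>\omega\mu^2.\tag{1.4}$$

The proof applies (1.3) only to an iterate and the corresponding component of the solution, and it does not use uniform convexity. For the equation $A(x^*)=0$, the hypothesis actually used is therefore

$$\langle A(x),J(x-x^*)\rangle\ge-\omega\|A(x)\|^2+\xi\|x-x^*\|^2,\qquad\forall x\in E.\tag{1.5}$$

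We ask how far (1.4) can be weakened under (1.5) when any algorithm is allowed.

In Euclidean space, (1.5) with $\xi=0$ is the weak Minty condition of Diakonikolas et al. [6]. They proved that a variant of Korpelevich's method [9] finds points with arbitrarily small residual when $\omega\mu<1/8$. (Their $\ell_p$ results concern mappings into the dual space, which is a different problem.) Alacaoglu et al. [1] reached the range $\omega\mu<1$; see also [13]. So in this range a Hilbert space needs no condition like (1.4).

We show that other spaces do need one, and that convexity of the norm determines its size. Suppose that $A$ is $\mu$-Lipschitz, satisfies (1.5) with $\xi>0$, and $0<\omega\mu\le1/4$. Below, $c>0$ is an absolute constant.

(a) Let $F$ be 2-uniformly smooth, and let $\Gamma_F$ be the modulus of Definition 2.1. If $\xi>\mu\Gamma_F(\omega\mu)$, an explicit iteration converges linearly in the $\ell_2$-sum of $n$ copies of $F$, at a rate independent of $n$. If $\xi<\mu\Gamma_F(c\omega\mu)$, every method needs exponentially many evaluations in $n$ to halve the distance to the solution.

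(b) Let $\beta=(2K^2-1)/(2K^2+1)$. Over all uniformly convex spaces with smoothness constant $K$, the threshold for $\xi$ is $\beta^2\omega\mu^2$, up to absolute constants. Thus (1.4) has the right order for every fixed $K$ above the Hilbert value $1/\sqrt2$.

(c) In $\ell_p$ and $L_p$, $2<p<\infty$, the threshold for $\xi/\mu$ lies between $(c\omega\mu)^{p/(p-2)}$ and $(40\omega\mu)^{p/(p-2)}$.

The lower bounds are the main contribution. They concern (1.5), and we claim no lower bound for mappings that satisfy (1.3) for all pairs. The upper bound adapts the relaxed inexact resolvent iteration of [1]. One ingredient of the lower bounds is a mapping that moves points along a hidden path. This idea comes from Lin and Sternfeld [11] and Hirsch et al. [7]; randomized methods were treated in [3], and codes were used in [16]. The new step is to place the path in a region where the distance to a hidden solution is almost constant. There the term $\omega\|A(x)\|^2$ compensates for the absence of any descent.

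Section 2 contains the definitions and auxiliary lemmas. In Section 3 we prove the convergence theorem, then the lower bounds, and then their consequences for particular spaces.

## 2. Preliminaries

All spaces are real, nonzero and smooth. Thus $J(x)$ is the unique functional with $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$, and it is the derivative of $\frac12\|\cdot\|^2$ at $x$. We write $\ell_2^n(F)$, $1\le n\le\infty$, for the $\ell_2$-sum of $n$ copies of $F$. Its duality mapping acts coordinatewise. The symbol $L_p$ means $L_p[0,1]$.

**Lemma 2.1** ([18]). *If $E$ is 2-uniformly smooth, there is $K>0$ such that*

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x)\rangle+2K^2\|y\|^2,\qquad\forall x,y\in E.\tag{2.1}$$

We call any such $K$ a smoothness constant of $E$. Necessarily $2K^2\ge1$. Inequality (2.1) passes to $\ell_2$-sums. By the standard characterization of smooth convex functions, it implies that $J$ is $2K^2$-Lipschitz.

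For $x\in C$, put $N_C(x)=\{w\in E:\langle w,J(y-x)\rangle\le0\text{ for all }y\in C\}$.

**Lemma 2.2** ([15]). *A retraction $Q_C$ of $E$ onto $C$ is sunny and nonexpansive if and only if $x-Q_C(x)\in N_C(Q_C(x))$ for all $x\in E$.*

**Lemma 2.3** (see [10]). *Let $\theta$ be uniformly distributed on $\{-1,1\}^d$, and let $t>0$.*

(i) *If $\sum b_i^2\le b^2$ with $b>0$, then $\mathbb P(\sum b_i\theta_i>t)\le e^{-t^2/(2b^2)}$.*

(ii) *If two subsets of $\{-1,1\}^d$ are at Hamming distance at least $td$, the product of their probabilities is at most $e^{-t^2d}$.*

Throughout, $\tau=1/100$. By (i) and a union bound, for every positive integer $m\le e^{\tau^2d/4}$ there is a set $\Lambda\subset\{-1,1\}^d$ of size $m$ with

$$\Big|\frac1d\sum_{i=1}^d a_ib_i\Big|\le\tau\qquad\text{for distinct }a,b\in\Lambda.\tag{2.2}$$

Uniform convexity can be described through the monotonicity of $J$; see [14, 18]. We use a Legendre transform of that description.

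**Definition 2.1.** For $0\le\lambda<1$, let

$$\Gamma_E(\lambda)=\sup\{\lambda\|v\|^2-\langle v,J(u+v)-J(u)\rangle:\ \|u\|=1,\ v\in E\}.$$

Expanding the pairing gives

$$\langle v,J(u+v)-J(u)\rangle\ge(\|u+v\|-\|u\|)^2.\tag{2.3}$$

Hence $\Gamma_E$ is finite and $\Gamma_E(0)=0$. It is convex and nondecreasing, and therefore continuous. By homogeneity, $\Gamma_E(\lambda)$ is the least constant for which

$$\langle v,J(u+v)-J(u)\rangle\ge\lambda\|v\|^2-\Gamma_E(\lambda)\|u\|^2,\qquad\forall u,v\in E.\tag{2.4}$$

It follows that $\Gamma_{\ell_2^n(F)}=\Gamma_F$. In a Hilbert space $\Gamma_E=0$.

For unit vectors $e,h$, write

$$\psi_{e,h}(s)=\tfrac12\big(\|e+sh\|^2+\|e-sh\|^2\big)-1.$$

**Lemma 2.4.** *Let $0<\lambda\le1/4$ and $0\le t<\Gamma_E(\lambda)$. There are unit vectors $e,h\in E$ and $s\in(0,1]$ such that*

$$\psi_{e,h}(s)\le3\lambda s^2,\qquad t<32\lambda s^2.$$

*Proof.* Choose $u,v$ with $\|u\|=1$ and

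$$0\le\langle v,J(u+v)-J(u)\rangle<\lambda\|v\|^2-t.$$

By (2.3), $\|u+v\|\le1+\|v\|/2$. Hence $\|v\|\le4$ and $\|u+v\|\le3$. Put $x=u+v/2$ and $y=v/2$, so that $\|x\|\le2$ and $y\neq0$. By convexity,

$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)-\|x\|^2\le\langle y,J(x+y)-J(x-y)\rangle<2\lambda\|y\|^2.$$

The left side is at least $\|y\|^2-\|x\|^2$, so $\sigma=\|y\|/\|x\|<\sqrt2$.

Let $e=x/\|x\|$, $h=y/\|y\|$ and $s=\min\{1,\sigma\}$. Then $\sigma\le\sqrt2s$. Since $\psi_{e,h}$ is convex and vanishes at $0$,

$$\psi_{e,h}(s)\le\frac s\sigma\,\psi_{e,h}(\sigma)\le2\lambda s\sigma\le3\lambda s^2.$$

Finally, $t<4\lambda\|y\|^2\le16\lambda\sigma^2\le32\lambda s^2$. ∎

**Definition 2.2.** Let $\omega,\xi,\mu>0$. An *instance* is a $\mu$-Lipschitz mapping $A:E\to E$ with a zero $x^*$ such that $\|x^*\|=1$ and (1.5) holds. By (1.5), the zero is unique.

A *method* evaluates $A$ at successive points of $E$. Each point may depend arbitrarily on the space, the constants, the previous answers and a random seed. The method *succeeds* if one of its points $x$ satisfies

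$$\|x-x^*\|\le\tfrac12\qquad\text{or}\qquad\|A(x)\|<\sqrt{\xi/\omega}.$$

Let $\mathcal N_E(\omega,\xi,\mu)$ be the least $N$ for which some method succeeds within $N$ evaluations, with probability greater than $1/2$, on every instance. If there is no such $N$, put $\mathcal N_E(\omega,\xi,\mu)=\infty$.

**Definition 2.3.** An *$(s,\delta,m)$-flat system* in $E$ consists of pairs $(w_a,f_a)\in E\times E^*$, indexed by a set $\Lambda$ of $m$ labels, and a random unit vector $x^*$ with finitely many values, such that:

(F1) $\|w_a\|\le1$, $\|f_a\|\le2$, $f_a(w_a)=1$, and $|f_a(w_b)|\le\tau$ for $a\ne b$;

(F2) $\|x^*-sw_a\|\le1+\delta$ for every $a$ and every value of $x^*$;

(F3) $\mathbb P(\|x^*-x\|<1-\delta)\le1/m$ for every $x\in E$.

To verify (F3) we shall use the implication

$$\|x^*-x\|<1-\delta\quad\Longrightarrow\quad\|x\|<2\ \text{ and }\ \langle x,J(x^*)\rangle>\delta.\tag{2.5}$$

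Given (F1), let $a(x)$ be a label that maximizes $f_a(x)$, with ties broken by a fixed order. The next lemma is a version of the path constructions of [7, 11, 16] that is valid in any norm.

**Lemma 2.5.** *There is an absolute constant $L_0$ with the following property. Assume (F1). To every sequence $\pi=(a_0,\dots,a_n)$ of distinct labels, $n\ge2$, one can assign an $L_0$-Lipschitz mapping $T_\pi:E\to\operatorname{conv}\{w_a:a\in\Lambda\}$ such that, whenever $0\le j\le n-2$ and $a(x)\notin\{a_j,\dots,a_n\}$,*

$$T_\pi(x)=T_{(a_0,\dots,a_{j+2})}(x)\qquad\text{and}\qquad\|x-T_\pi(x)\|\ge\frac1{2000}.\tag{2.6}$$

*Proof.* Put $p_i=w_{a_i}$ and $\varphi_i(t)=(1-|t-i|)_+$. For $t\in[0,n]$ let $p(t)=\sum_{i=0}^n\varphi_i(t)p_i$. Extend this curve by $p_0$ to the left and by $p_n$ to the right. It is 2-Lipschitz. Let $P$ be its image, and put

$$\nu(x)=\operatorname{dist}(x,P)/\tau,\qquad U=\{x:\nu(x)<1\}.$$

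Call $t\in[0,n]$ a *parameter* of $x$ if $\|x-p(t)\|<\tau$. The points that have a parameter are exactly those of $U$. If $t$ is a parameter of $x$, then (F1) gives

$$|f_{a_i}(x)-\varphi_i(t)|<3\tau\quad(0\le i\le n),\qquad|f_a(x)|<3\tau\quad(a\notin\pi).\tag{2.7}$$

Thus $l_i(x)=(f_{a_i}(x)-3\tau)_+$ lies between $\varphi_i(t)-6\tau$ and $\varphi_i(t)$. At most two of these numbers are nonzero, and their sum is at least $1-12\tau$. For $x\in U$ define

$$\hat t(x)=\frac{\sum_i i\,l_i(x)}{\sum_i l_i(x)}.$$

Since $\sum_i(i-t)\varphi_i(t)=0$, every parameter $t$ of $x$ satisfies

$$|\hat t(x)-t|\le\frac{6\tau}{1-12\tau}<\frac1{10}.\tag{2.8}$$

Writing $\hat t=\hat t(x)$ and $\nu=\nu(x)$, set

$$
T_\pi(x)=\begin{cases}
p(\hat t+2-8\nu), & 0\le\nu\le\frac12,\\
(2-2\nu)\,p(\hat t-2)+(2\nu-1)\,p_0, & \frac12\le\nu<1,\\
p_0, & \nu\ge1.
\end{cases}
$$

*The Lipschitz bound.* Each point of $U$ has a neighbourhood whose points share a parameter. There $\hat t=i+l_{i+1}/(l_i+l_{i+1})$ for a fixed $i$, and the denominator is at least $1-12\tau$. So $T_\pi$ is locally Lipschitz on $U$ with an absolute constant $L_0$. It is constant off $U$. It is continuous at the boundary of $U$, because $\|T_\pi(x)-p_0\|\le4(1-\nu)$ for $1/2\le\nu<1$. If a segment leaves $U$, cut it at its first and last points outside $U$. This shows that $T_\pi$ is $L_0$-Lipschitz on $E$.

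*The equality in (2.6).* Let $a(x)\notin\{a_j,\dots,a_n\}$, and let $t$ be any parameter of $x$. By (2.7), $\max_af_a(x)>1/2-3\tau>3\tau$. Hence $a(x)=a_i$ for some $i$ with $\varphi_i(t)>0$. Since $i\le j-1$, we get $t<j$.

Consequently, deleting the labels after $a_{j+2}$ does not change $\min\{\nu(x),1\}$. If $x\in U$, it does not change $\hat t(x)$ either, and $\hat t(x)\le j$. The formula for $T_\pi(x)$ then uses $p$ only at arguments at most $j+2$. This proves the equality.

*The inequality in (2.6).* If $T_\pi(x)\in P$ and $\nu\ge1/20$, then $\|x-T_\pi(x)\|\ge\tau/20=1/2000$. Otherwise $x\in U$. Fix a parameter $t$ of $x$ and an integer $i$ nearest to $t$, so that $i\le j\le n-2$. There are two cases.

- If $\nu<1/20$, then (2.8) gives $\hat t+2-8\nu>t+3/2\ge i+1$.
- If $T_\pi(x)\notin P$, then $1/2<\nu<1$ and $\hat t>3$. By (2.8), $i\ge3$ and $\hat t-2\le i-1$.

In both cases $T_\pi(x)$ is a convex combination of vertices other than $p_i$. Therefore $f_{a_i}(x-T_\pi(x))\ge1/2-4\tau$, and $\|x-T_\pi(x)\|\ge1/5$. ∎

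## 3. Main results

We begin with the convergence theorem, which allows a constraint set. As in [1], the condition is then imposed on $A+N_C$:

$$\langle b,J(x-x^*)\rangle\ge-\omega\|b\|^2+\xi\|x-x^*\|^2,\qquad\forall x\in C,\ b\in A(x)+N_C(x).\tag{3.1}$$

For $C=E$ this is (1.5). If $A$ is $\mu$-Lipschitz and satisfies (1.3) and (1.4), and $x^*$ solves (1.2), then (3.1) holds with the constants $(0,\xi-\omega\mu^2)$. So the theorem includes that case.

**Theorem 3.1.** *Let $E$ have smoothness constant $K$, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$. Let $A:C\to E$ be $\mu$-Lipschitz, and let $x^*$ be a solution of (1.2) satisfying (3.1). Suppose that*

$$0\le\omega\mu<1,\qquad\xi>\mu\,\Gamma_E(\omega\mu).$$

*Then there are $\rho\in(0,1/\mu)$ and $\lambda\in(0,1)$ with*

$$\gamma:=\min\{\lambda-\omega/\rho,\ \rho\xi-\Gamma_E(\lambda)\}>0.$$

*Choose $k$ with $(\rho\mu)^k\le\gamma^2/8$, and let $0\le\alpha_n\le\gamma/(2K^2)$. For $x_0\in C$, define*

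$$
\begin{cases}
y_{n,0}=x_n,\qquad y_{n,j+1}=Q_C[x_n-\rho A(y_{n,j})]\quad(0\le j<k),\\
x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_{n,k}.
\end{cases}\tag{3.2}
$$

*Then*

$$\|x_{n+1}-x^*\|\le(1-\alpha_n\gamma/8)\,\|x_n-x^*\|.\tag{3.3}$$

*In particular, $x_n\to x^*$ if $\sum\alpha_n=\infty$, and the convergence is linear if $\alpha_n$ is a positive constant.*

*Proof.* By continuity, choose $\lambda\in(\omega\mu,1)$ with $\xi>\mu\Gamma_E(\lambda)$. Then $\gamma>0$ for $\rho$ close to $1/\mu$.

Let $z$ be the fixed point of the contraction $y\mapsto Q_C[x_n-\rho A(y)]$ of $C$. Put

$$u=z-x^*,\qquad v=x_n-z,\qquad r=\|u+v\|=\|x_n-x^*\|.$$

By Lemma 2.2, $v/\rho\in A(z)+N_C(z)$. Combining (3.1) and (2.4), we obtain

$$\langle v,J(u+v)\rangle\ge(\lambda-\omega/\rho)\|v\|^2+(\rho\xi-\Gamma_E(\lambda))\|u\|^2,\tag{3.4}$$

and hence

$$\langle v,J(u+v)\rangle\ge\gamma(\|u\|^2+\|v\|^2).\tag{3.5}$$

In particular $\|v\|\le r/\gamma$. By (2.1),

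$$
\begin{aligned}
\|x_n-\alpha_nv-x^*\|^2&\le r^2-2\alpha_n\gamma(\|u\|^2+\|v\|^2)+2K^2\alpha_n^2\|v\|^2\\
&\le r^2-\alpha_n\gamma(\|u\|^2+\|v\|^2)\\
&\le(1-\alpha_n\gamma/2)\,r^2.
\end{aligned}
$$

Moreover, $\|y_{n,k}-z\|\le(\rho\mu)^k\|v\|\le\gamma r/8$. Since $x_{n+1}=x_n-\alpha_nv+\alpha_n(y_{n,k}-z)$, we conclude that

$$\|x_{n+1}-x^*\|\le(1-\alpha_n\gamma/4)\,r+\alpha_n\gamma r/8.$$

This is (3.3). ∎

We turn to the lower bounds. Fix the absolute constants

$$L=3L_0+5,\qquad c_1=\frac1{32\cdot2000^2L},\qquad c_2=\frac{c_1}L,\qquad c=\frac{c_2}{32}.$$

**Theorem 3.2.** *Let $0<\omega\mu\le1$, $0<s\le1$ and $\delta=c_1\omega\mu s^2$. If $E$ contains an $(s,\delta,m)$-flat system and $0<\xi\le c_2\omega\mu^2s^2$, then*

$$\mathcal N_E(\omega,\xi,\mu)>\sqrt{m/8}.$$

*Proof.* Put $\varepsilon=s/2000$. Then $\delta=\omega\mu\varepsilon^2/(32L)\le\varepsilon/40$ and $\xi\le\mu\delta/L$.

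*Step 1: the mappings.* Fix a sequence $\pi$ of distinct labels and a value of $x^*$. Let $T(x)=sT_\pi(x/s)$. By (F2), $\|T(x)-x^*\|\le1+\delta$ for all $x$. Define

$$
\begin{aligned}
\chi(x)&=\min\big\{1,\ \max\{0,\ 2(1-\delta-\|x-x^*\|),\ \varepsilon-\|x-T(x)\|\}\big\},\\
B(x)&=x-(1-\chi(x))\,T(x)-\chi(x)\,x^*,\\
A(x)&=\frac\mu L\,B(x).
\end{aligned}
$$

The function $\chi$ is $(L_0+2)$-Lipschitz. So $B$ has Lipschitz constant at most $1+L_0+2(L_0+2)=L$, and $A$ is $\mu$-Lipschitz. Since $\chi(x^*)=1$, we have $A(x^*)=0$.

*Step 2: verification of (1.5).* Fix $x$, and write $r=\|x-x^*\|$, $\chi=\chi(x)$ and $r'=(1-\chi)(1+\delta)$. From $B(x)=(x-x^*)-(1-\chi)(T(x)-x^*)$ we get

$$\langle B(x),J(x-x^*)\rangle\ge r(r-r').$$

We claim that

$$\langle B(x),J(x-x^*)\rangle\ge\delta r^2-\frac{32\delta}{\varepsilon^2}\|B(x)\|^2.\tag{3.6}$$

This is clear if $r'\le(1-\delta)r$. Otherwise $\chi<1$ and

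$$r<(1-\chi)\frac{1+\delta}{1-\delta}\le1-\chi+3\delta.$$

Because $\chi<1$, its definition gives $\chi\ge2(1-\delta-r)$ and $\chi\ge\varepsilon-\|x-T(x)\|$. The first of these inequalities and the last display yield

$$1-5\delta<r<1+3\delta,\qquad\chi<8\delta.$$

The second then gives

$$\|B(x)\|\ge\|x-T(x)\|-\chi\|T(x)-x^*\|\ge\varepsilon-8\delta-8\delta(1+\delta)\ge\varepsilon/2.$$

On the other hand,

$$r(r-r')-\delta r^2\ge-6\delta r-\delta r^2\ge-8\delta.$$

This proves (3.6). Multiplying it by $\mu/L$, we find

$$\langle A(x),J(x-x^*)\rangle\ge\frac{\mu\delta}L\,r^2-\omega\|A(x)\|^2.$$

Thus $A$ is an instance.

*Step 3: the answers hide the solution.* Let $1\le N\le\sqrt{m/8}$ and $n=3N-1$. Choose $\pi=(a_0,\dots,a_n)$ uniformly among sequences of distinct labels, and choose $x^*$ independently. Fix the seed of a method that makes $N$ evaluations.

Consider an auxiliary run of the method, in which its $k$-th point $z_k$ receives the answer

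$$\frac\mu L\Big(z_k-s\,T_{(a_0,\dots,a_{3k-1})}(z_k/s)\Big).$$

Put $j=3k-3$. The point $z_k$ depends only on $a_0,\dots,a_{j-1}$. Conditioning on these labels and using (F3), we have

$$\mathbb P\big(a(z_k)\in\{a_j,\dots,a_n\}\big)\le\frac{n+1-j}{m-j}\le\frac{3N}m,\qquad\mathbb P\big(\|z_k-x^*\|<1-\delta\big)\le\frac1m.$$

With probability at least $1-4N^2/m\ge1/2$, neither event occurs for any $k\le N$. Suppose this is the case.

Since $a(z_k/s)=a(z_k)$, Lemma 2.5 gives $\|z_k-T(z_k)\|\ge\varepsilon$. Hence $\chi(z_k)=0$. By the equality in (2.6), the auxiliary answer is then exactly $A(z_k)$. By induction on $k$, the true run coincides with the auxiliary run. All its points satisfy

$$\|z_k-x^*\|\ge1-\delta>\tfrac12,\qquad\|A(z_k)\|\ge\mu\varepsilon/L\ge\sqrt{\xi/\omega}.$$

So the method fails. Averaging over the seed, we find an instance on which its probability of success is at most $1/2$. ∎

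**Theorem 3.3.** *Let $F$ be a smooth Banach space, and let $E=\ell_2^n(F)$ with $2\le 2d\le n\le\infty$. If $0<\omega\mu\le1$ and $0<\xi<\mu\,\Gamma_F(c\omega\mu)$, then*

$$\mathcal N_E(\omega,\xi,\mu)\ge\frac14\exp\Big(\frac{\xi^2d}{16\mu^2}\Big).\tag{3.7}$$

*In particular, $\mathcal N_E(\omega,\xi,\mu)=\infty$ when $n=\infty$.*

*Conversely, if $F$ is 2-uniformly smooth, $0<\omega\mu<1$ and $\xi>\mu\,\Gamma_F(\omega\mu)$, then $\mathcal N_E(\omega,\xi,\mu)$ has a finite bound independent of $n$.*

*Proof.* The converse follows from Theorem 3.1, because $E$ has the same smoothness constants and the same function $\Gamma$ as $F$.

For the lower bound, apply Lemma 2.4 in $F$ with $\lambda=c\omega\mu$ and $t=\xi/\mu$. We obtain $e,h,s$ with $\xi<c_2\omega\mu^2s^2$. Put

$$\delta=c_1\omega\mu s^2,\qquad m=\lfloor e^{\delta^2d/8}\rfloor.$$

Then $\xi/\mu\le\delta\le\tau$, so there is a set $\Lambda$ of $m$ sign vectors satisfying (2.2). For $a\in\Lambda$ and $\theta\in\{-1,1\}^d$, define the unit vectors

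$$
\begin{aligned}
w_a&=(2d)^{-1/2}(a_1h,-a_1h,\dots,a_dh,-a_dh,0,\dots),\\
x_\theta&=(2d)^{-1/2}(\theta_1e,\theta_1e,\dots,\theta_de,\theta_de,0,\dots).
\end{aligned}
$$

Let $f_a=J(w_a)$, and let $x^*=x_\theta$ with $\theta$ uniform. Since $f_a(w_b)=d^{-1}\sum a_ib_i$, condition (F1) holds. Condition (F2) follows from

$$\|x_\theta-sw_a\|^2=1+\psi_{e,h}(s)\le1+3c\omega\mu s^2\le1+2\delta.$$

For $x=(x_i)\in E$, we have $\langle x,J(x_\theta)\rangle=\sum b_i\theta_i$, where

$$b_i=(2d)^{-1/2}\langle x_{2i-1}+x_{2i},J(e)\rangle,\qquad\sum b_i^2\le\|x\|^2/d.$$

By (2.5) and Lemma 2.3(i), the probability in (F3) is at most $e^{-\delta^2d/8}\le1/m$. Theorem 3.2 now gives (3.7), since $m\ge\frac12e^{\delta^2d/8}$. ∎

The first corollary answers our question in terms of the constants used in [8].

**Corollary 3.1.** *Let $K>1/\sqrt2$, $\beta=(2K^2-1)/(2K^2+1)$ and $0<\omega\mu\le1/4$.*

(i) *If $\xi>20000\,\beta^2\omega\mu^2$, then $\xi>\mu\Gamma_E(\omega\mu)$ in every space $E$ with smoothness constant $K$. Thus Theorem 3.1 applies to every instance.*

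(ii) *If $0<\xi<\frac c2\,\beta^2\omega\mu^2$, there is a two-dimensional space $F$, depending on $K$ and $\omega\mu$, such that the spaces $E=\ell_2^n(F)$ are uniformly convex, have smoothness constant $K$, and satisfy (3.7) for $2\le 2d\le n\le\infty$.*

*Proof.* Write $M=2K^2=(1+\beta)/(1-\beta)$.

(i) Let $\lambda=\omega\mu$ and $0\le t<\Gamma_E(\lambda)$, and take $e,h,s$ from Lemma 2.4. By (2.1), the function $G(r)=Mr^2-\psi_{e,h}(r)$ is convex. Also by (2.1),

$$\|x+y\|^2+\|x-y\|^2\le2M(\|x\|^2+\|y\|^2).$$

Taking $x=e+h$ and $y=e-h$ gives $\psi_{e,h}(1)\ge2/M-1$. Since $G(0)=0$,

$$s^2/4\le G(s)\le sG(1)\le s(M+1-2/M)\le3(M-1)s.$$

Thus $s\le\min\{1,\ 24\beta/(1-\beta)\}\le25\beta$, and $t<20000\,\beta^2\lambda$. Hence $\Gamma_E(\lambda)\le20000\,\beta^2\lambda$.

(ii) Let $|\cdot|$ be the Euclidean norm on $\mathbb R^2$. Define a norm $q$ by

$$q(y)^2=(1-\beta)|y|^2+\beta(|y_1|+|y_2|)^2=|y|^2+2\beta|y_1y_2|,$$

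and let $q_*$ be its dual norm. The function $q^2/2$ is $(1-\beta)$-strongly convex with respect to $|\cdot|$. Its conjugate $q_*^2/2$ therefore has a $(1-\beta)^{-1}$-Lipschitz gradient with respect to $|\cdot|$. Since $|y|^2\le(1+\beta)q_*(y)^2$, the norm $q_*$ satisfies (2.1) with $2K^2=M$.

We have $q_*(0,1)=1$. From $|y_1|+\beta|y_2|\le q(y)$ we also get $q_*(1,t)=1$ for $|t|\le\beta$.

Put $\lambda=c\omega\mu$, and let $F$ be $\mathbb R^2$ with

$$\|x\|^2=(1-\lambda/2)\,q_*(x)^2+(\lambda/2)\,|x|^2.$$

Both $q_*$ and $|\cdot|$ satisfy (2.1) with the constant $K$, so $F$ does too. The Euclidean term makes every $\ell_2^n(F)$ uniformly convex.

For $u=(1,0)$ and $v=(0,\beta)$, we have $\|v\|=\beta$ and

$$\|u+tv\|^2=1+\lambda\beta^2t^2/2,\qquad0\le t\le1.$$

Differentiation gives $\langle v,J(u+v)-J(u)\rangle=\lambda\beta^2/2$. Hence $\Gamma_F(\lambda)\ge\lambda\beta^2/2>\xi/\mu$, and Theorem 3.3 applies. ∎

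The spaces in (ii) are $\sqrt{1+\beta}$-isomorphic to Hilbert spaces. Thus an arbitrarily small change of the norm can destroy the Hilbert space result.

**Corollary 3.2.** *Let $2<p<\infty$ and $0<\omega\mu\le1/4$.*

(i) *If $\xi>\mu(40\omega\mu)^{p/(p-2)}$, then Theorem 3.1 applies to every instance in $\ell_p^n$, $\ell_p$ or $L_p$, with a rate independent of the dimension.*

(ii) *If $0<\xi\le\mu(c\omega\mu)^{p/(p-2)}$, then (3.7) holds for $E=\ell_p^{2d}$. Moreover, $\mathcal N_E(\omega,\xi,\mu)=\infty$ for every 2-uniformly smooth space $E$ in which $\ell_p$ is finitely representable. This includes $\ell_p$ and $L_p$.*

*Proof.* (i) Let $\lambda=\omega\mu$ and $0\le t<\Gamma_E(\lambda)$, and take $e,h,s$ from Lemma 2.4. With $p'=p/(p-1)<2$, Clarkson's inequality [5] gives

$$(1+s^p)^{1/p}\le\Big(\tfrac12\big(\|e+sh\|^{p'}+\|e-sh\|^{p'}\big)\Big)^{1/p'}\le\big(1+\psi_{e,h}(s)\big)^{1/2}.$$

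Since $s\le1$, we have $(1+s^p)^{2/p}\ge1+s^p/p$. Therefore $s^{p-2}\le3p\lambda$, and

$$t<32\lambda(3p\lambda)^{2/(p-2)}=\big(32\,(3p/32)^{2/p}\lambda\big)^{p/(p-2)}\le(40\lambda)^{p/(p-2)}.$$

The last step uses $(3p/32)^{2/p}\le e^{3/16}<5/4$. Hence $\Gamma_E(\lambda)\le(40\lambda)^{p/(p-2)}$.

(ii) Define $s$ by $s^{p-2}=c_1\omega\mu$. Then $\delta=c_1\omega\mu s^2=s^p$ and $\xi\le c_2\omega\mu^2s^2$.

In $\ell_p^{2d}$, take $m$ and $\Lambda$ as in the proof of Theorem 3.3, and put

$$w_a=d^{-1/p}(0,a),\qquad f_a=J(w_a),\qquad x_\theta=d^{-1/p}(\theta,0).$$

Again $f_a(w_b)=d^{-1}\sum a_ib_i$, and $\|x_\theta-sw_a\|=(1+s^p)^{1/p}\le1+\delta/2$. Furthermore, $\langle x,J(x_\theta)\rangle=\sum_{i\le d}b_i\theta_i$ with $b_i=d^{1/p-1}x_i$. Hölder's inequality gives $\sum b_i^2\le\|x\|^2/d$. So (F1)–(F3) and (3.7) follow as before.

Now let $E$ have smoothness constant $K$, and let $\ell_p$ be finitely representable in $E$. For each $d$ there is a linear mapping $\iota:\ell_p^{2d}\to E$ with

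$$(1-\delta/2)\|y\|\le\|\iota y\|\le\|y\|.$$

Use the vectors $\iota w_a$, norm-preserving extensions of the functionals $f_a\circ\iota^{-1}$, and the unit vectors $\tilde x_\theta=\iota x_\theta/\|\iota x_\theta\|$. Condition (F1) holds. So does (F2), because $\|\tilde x_\theta-\iota x_\theta\|\le\delta/2$.

To check (F3), fix $x\in E$ with $\|x\|\le2$. Put $H(\theta)=\langle x,J(\tilde x_\theta)\rangle$ and $\sigma=(\delta/(32K^2))^p$. If $\theta$ and $\theta'$ differ in at most $\sigma d$ places, then $\|\tilde x_\theta-\tilde x_{\theta'}\|\le8\sigma^{1/p}$. Since $J$ is $2K^2$-Lipschitz, $|H(\theta)-H(\theta')|\le\delta$.

The sets $\{H\le0\}$ and $\{H>\delta\}$ are therefore at Hamming distance at least $\sigma d$. The first has probability at least $1/2$, because $H$ is odd. By Lemma 2.3(ii), the second has probability at most $2e^{-\sigma^2d}$. Letting $d\to\infty$ and using (2.5), we obtain $(s,\delta,m)$-flat systems with $m$ arbitrarily large. Theorem 3.2 completes the proof. ∎

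By the Maurey–Pisier theorem [12], $\ell_p$ is finitely representable in any infinite-dimensional space for which $p$ is the infimum of the cotypes. Thus (ii) applies to every 2-uniformly smooth space for which this infimum exceeds $2$.

For the weak Minty condition, the threshold becomes a limit on the attainable residual.

**Corollary 3.3.** *Let $E=\ell_p$ or $L_p$, where $2<p<\infty$, and let $0<\omega\mu\le1/16$. Consider the $\mu$-Lipschitz mappings $A:E\to E$ that satisfy (1.5) with $\xi=0$ at a zero $x^*$ with $\|x^*\|\le1$. There are constants $c_p,C_p>0$, depending only on $p$, with the following properties.*

(i) *With suitable parameters, (3.2) finds a point with $\|A(x)\|\le C_p\,\mu(\omega\mu)^{1/(p-2)}$. The number of evaluations is bounded in terms of $p$ and $\omega\mu$.*

(ii) *No method with a bounded number of evaluations finds a point with $\|A(x)\|<c_p\,\mu(\omega\mu)^{1/(p-2)}$, with probability greater than $1/2$, for every such $A$.*

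*Proof.* For (ii), take $\xi=\mu(c\omega\mu)^{p/(p-2)}$ in Corollary 3.2(ii). The corresponding instances also satisfy (1.5) with $0$ in place of $\xi$, and $\sqrt{\xi/\omega}=\sqrt c\,\mu(c\omega\mu)^{1/(p-2)}$.

For (i), put

$$\varepsilon^2=\frac{8(160\omega\mu)^{p/(p-2)}}{\omega\mu},\qquad\gamma=\frac{\omega\mu\varepsilon^2}8.$$

The proof of Corollary 3.2(i) gives $\Gamma_E(4\omega\mu)\le\gamma$. Since $\|A(0)\|\le\mu$, we may assume $\varepsilon<1$.

Run (3.2) from $x_0=0$ with $\rho=1/(2\mu)$, $\alpha_n=\gamma/(2K^2)$ and $2^{-k}\le\gamma^2/8$. In the notation of the proof of Theorem 3.1, $v=\rho A(z)$. Hence $\|v\|\le\|u\|/2$, and so $\|u\|\le2r$ and $\|v\|\le r$.

If $r\le1$ and $\|v\|\ge\varepsilon$, then $\|v\|\ge\varepsilon\|u\|/2$. In this case (3.4), with $\lambda=4\omega\mu$, gives

$$\langle v,J(u+v)\rangle\ge2\omega\mu\|v\|^2-\gamma\|u\|^2\ge\gamma(\|u\|^2+\|v\|^2).$$

Thus (3.5), and with it (3.3), holds until $\|v\|<\varepsilon$ for the first time. Since $\|v\|\le r$, this happens within $1+16K^2\gamma^{-2}\log(1/\varepsilon)$ steps. At that step,

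$$\|A(x_n)\|\le\|A(z)\|+\mu\|v\|=3\mu\|v\|<3\mu\varepsilon.$$

This proves (i). ∎

**Remark 3.1.** (i) With a constraint set, (3.1) cannot be replaced by relaxed cocoercivity of $A$ alone once (1.4) fails. In the Euclidean plane, $A(x_1,x_2)=(1-\mu x_2,\mu x_1)$ satisfies (1.3) whenever $\xi\le\omega\mu^2$. Yet (1.2) has no solution on $C=\mathbb R\times\{0\}$.

(ii) Our bounds match, up to absolute constant factors in $\omega$, for $\ell_2$-sums, for $\ell_p$ and $L_p$ with $2<p<\infty$, and over the class of spaces with a given smoothness constant. We have not optimized these constants. Nor does $\Gamma_E$ determine the threshold in every individual space: in a fixed finite-dimensional space, exhaustive search always gives $\mathcal N_E<\infty$.

## References

[1] A. Alacaoglu, D. Kim and S. J. Wright, *Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity*, arXiv:2402.05071 (2024).

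[2] K. Aoyama, H. Iiduka and W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl. **2006**(2006), Art. 35390.

[3] Y. Babichenko, *Query complexity of approximate Nash equilibria*, J. ACM **63**(2016), Art. 36.

[4] L. C. Ceng, C. Y. Wang and J. C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Meth. Oper. Res. **67**(2008), 375–390.

[5] J. A. Clarkson, *Uniformly convex spaces*, Trans. Amer. Math. Soc. **40**(1936), 396–414.

[6] J. Diakonikolas, C. Daskalakis and M. I. Jordan, *Efficient methods for structured nonconvex-nonconcave min-max optimization*, Proc. AISTATS (2021).

[7] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5**(1989), 379–416.

[8] J. U. Jeong, *Convergence of an iterative algorithm for systems of generalized variational inequalities*, Korean J. Math. **21**(2013), 213–222.

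[9] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekon. Mat. Metody **12**(1976), 747–756.

[10] M. Ledoux, *The Concentration of Measure Phenomenon*, Amer. Math. Soc., Providence, 2001.

[11] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. **93**(1985), 633–639.

[12] B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math. **58**(1976), 45–90.

[13] T. Pethick, I. Mavrothalassitis and V. Cevher, *Efficient interpolation between extragradient and proximal methods for weak MVIs*, Proc. ICLR (2025).

[14] J. Prüß, *A characterization of uniform convexity and applications to accretive operators*, Hiroshima Math. J. **11**(1981), 229–234.

[15] S. Reich, *Asymptotic behavior of contractions in Banach spaces*, J. Math. Anal. Appl. **44**(1973), 57–70.

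[16] A. Rubinstein, *Settling the complexity of computing approximate two-player Nash equilibria*, Proc. FOCS (2016), 258–265.

[17] R. U. Verma, *On a new system of nonlinear variational inequalities and associated iterative algorithms*, Math. Sci. Res. **3**(1999), 65–68.

[18] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16**(1991), 1127–1138.
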